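# Collapse of common atoms priors to parametric models in cluster-randomized trials: a sharp threshold and its consequences for causal mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

The common atoms enriched Dirichlet process (CA-EDP) was introduced for mediation analysis in cluster-randomized trials with two aims: to keep distinct clusters from being pooled, and to keep covariates from distorting the outcome model. We show that both aims can fail, through one mechanism, and we determine its scale. If $n$ individuals are spread evenly over $K$ covariate atoms, the posterior detects an intracluster correlation $\delta$ when $n\delta^2\gg K\log n$ and fits essentially none when $n\delta^2\ll K\log n$. Of order $\log n$ pure-noise covariates suffice to reduce the posterior of the mediation estimands to that of a single-level parametric regression. The natural indirect effect can then receive the wrong sign with posterior probability tending to one, although the same prior is consistent without the covariates. Inconsistency also occurs under every gamma hyperprior on the covariate concentration. The underlying common atoms model can pool populations that have no value in common. The proofs rest on a comparison of pooled stick-breaking samples with a single Dirichlet process sample, uniform in the number and sizes of the groups. The same comparison justifies a simple repair.

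## 1 Introduction

### 1.1 Background and literature review

Mediation analysis in a cluster-randomized trial (CRT) requires models for outcomes and mediators that are correlated and may interfere within clusters (VanderWeele et al., 2013). Bayesian nonparametric mixtures offer protection against misspecifying these models, but they face two known difficulties.

The first is *covariate domination*. In a joint Dirichlet process (DP) mixture, the covariates can dictate the partition and split the regression into many small pieces. The enriched DP addresses this by nesting covariate groups within response groups (Wade et al., 2011, 2014), and it is widely used in causal inference (Roy et al., 2018). The second is *degeneracy*. The nested DP (Rodríguez et al., 2008) declares two populations identical once they share an atom (Camerlenghi et al., 2019). The common atoms model (CAM) of Denti et al. (2023) avoids this by placing independent stick-breaking weights on a single sequence of atoms.

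Ohnishi et al. (2025) combined the two remedies in the CA-EDP and used it to estimate mediation and spillover effects under post-treatment confounding; see also Ohnishi et al. (2026). For both the CAM and the CA-EDP, non-degeneracy has been established in the sense that a partition probability is positive. Positivity does not say how much posterior mass remains on heterogeneous models.

The closest earlier work is as follows. D'Angelo and Denti (2024) studied the high prior correlation of the CAM and suggested that it could bias inference. Lock and Dunson (2015) derived Bayes factor asymptotics for two groups sharing a fixed finite dictionary. Chandra et al. (2023) showed that, with $n$ fixed and dimension increasing, a mixture posterior can put every observation in its own group. To our knowledge, no previous result determines when a common atoms posterior collapses or what this does to causal estimands.

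### 1.2 Motivating example

Take samples of sizes $i$ and $j$ whose values are all distinct, and a CAM with unit concentration. By the transition probabilities (A.1) below, the Bayes factor for two distributions against one satisfies
$$
\mathrm{BF}(i,j)=\frac{i+j}{i+j+ij}\{\mathrm{BF}(i-1,j)+\mathrm{BF}(i,j-1)\},\qquad \mathrm{BF}(i,0)=\mathrm{BF}(0,j)=1 .
$$
Thus $\mathrm{BF}(5,5)\approx0.20$ and $\mathrm{BF}(10,10)\approx7.5\times10^{-5}$. Each group must pass over the other group's atoms to reach its own, and each such step is improbable.

In the CA-EDP, the values are covariate atoms and the groups are components of the *outcome* model. The penalty for a second component can grow like $n\log n$, whereas its gain in log likelihood is at most of order $n$.

### 1.3 Contributions

First, we prove a comparison inequality for any number of stick-breaking samples on common atoms (Theorem 1). It reveals a degeneracy of the CAM itself (Corollary 1).

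Second, we identify the price that covariates impose on the outcome model (Theorem 2). If one regression is correct, fitted means contract at a nearly parametric rate however complex the covariates are. Otherwise the price is at most of order $K\log n$ per additional component, and this order is sharp (Corollary 2).

Third, we show that logarithmically many noise covariates can make the CA-EDP asymptotically equivalent to a parametric model that ignores clustering (Theorem 3 and Corollary 3). We also prove inconsistency under hyperpriors (Theorem 4) and give a repair (Proposition 1).

## 2 Model, Assumptions, and Causal Estimands

### 2.1 Notation and model

There are $I$ clusters of fixed size $N$, and $n=IN$. Cluster $i$ has treatment $A_i$, covariates $\mathbf X_i=(X_{ij})_{j\le N}$, and responses $\mathbf Z_i=(\mathbf D_i,\mathbf M_i,\mathbf Y_i)$. These comprise post-treatment confounders, mediators and outcomes.

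Let $\mathrm{GEM}(\alpha)$ be the stick-breaking law with independent $\mathrm{Beta}(1,\alpha)$ sticks. Without cluster-level covariates, the CA-EDP draws, independently,
$$
\pi\sim\mathrm{GEM}(\alpha^*),\quad w_k\sim\mathrm{GEM}(\alpha_\theta),\quad w^\phi_{kl}\sim\mathrm{GEM}(\alpha),\quad \theta_l\sim G_\theta,\quad\phi_m\sim G_\phi .
$$
Denote these parameters by $\Omega$. Given $\Omega$, the labels and data follow
$$
\begin{gathered}
k_i\sim\pi,\qquad l_{ij}\sim w_{k_i},\qquad m_{ij}\sim w^\phi_{k_il_{ij}},\\
X_{ij}\sim g(\cdot\mid\phi_{m_{ij}}),\qquad
\mathbf Z_i\sim f(\cdot\mid A_i,\mathbf X_i,\theta_{l_{i1}},\dots,\theta_{l_{iN}}).
\end{gathered}\tag{1}
$$
The concentration parameters are fixed, except in Section 4.3.

We call a pair $r=(k,l)$ a *component*. When all individuals share one component, the response model is a single regression with no cluster effects. A *categorical covariate* is the case in which $g(\cdot\mid\phi)$ is a point mass and $G_\phi$ is nonatomic, so that ties among the $m_{ij}$ are observed.

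We write $\Pi$ for the prior, and $\Pi_{\rm DP}(\cdot\mid\mathbf X)$ for the posterior of the ordinary $\mathrm{DP}(\alpha G_\phi)$ mixture fitted to the covariates alone. All posteriors are assumed well defined. Limits of posterior probabilities are in probability, and "w.h.p." means with probability tending to one. Constants $c,C>0$ may change between lines.

### 2.2 Assumptions and estimands

**Assumption 1 (Sampling).** The $A_i$ are independent fair coins, independent of the covariates. Given all treatments and covariates, the $\mathbf Z_i$ are independent with densities $f_0(\cdot\mid A_i,\mathbf X_i)$.

**Assumption 2 (Exchangeable covariates).** The $n$ covariate vectors are exchangeable. Their law and dimension, as well as $g$ and $G_\phi$, may depend on $n$.

Let $L=\prod_i f(\mathbf Z_i\mid\cdots)/f_0(\mathbf Z_i\mid\cdots)$ be the response likelihood ratio in (1), and put
$$
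L_R=\int \mathbf 1\{\text{at most $R$ components are occupied}\}\,L\,d\Pi .
$$
This quantity does not involve the covariate model. We call $\Delta_n$ an *$R$-component misfit bound* if $L_R\ge e^{-\Delta_n}$ w.h.p. Two cases are useful.

- Suppose the response model is fixed and has bounded Kullback–Leibler divergence from $f_0$ on a set of positive $G_\theta$-mass. One component has prior probability at least $n^{-C}$. Jensen's inequality and the law of large numbers then give $\Delta_n=O(n)$ for $R=1$.
- Suppose $f_0$ is an $R$-component mixture with fixed weights, the log kernel is uniformly Lipschitz near its finite-dimensional atoms, and $G_\theta$ has density bounded below there. Restricting finitely many sticks and atoms to $c/n$-neighborhoods gives $\Delta_n=O(\log n)$.

The estimands are the total effect (TE), the natural direct and indirect effects (NDE and NIE), and the individual and spillover mediator effects. For instance,
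$$
\mathrm{NIE}=\mathbb E\Big[N^{-1}\sum_j\{Y_{ij}(1,\mathbf M_i(1))-Y_{ij}(1,\mathbf M_i(0))\}\Big].
$$
Fix a nonsingular Gaussian copula for the cross-world confounders. Theorem 1 of Ohnishi et al. (2025) then expresses each estimand in the form
$$
\tau(\Omega)=\mathbb E_\Omega\,\Lambda\{f_\Omega(\cdot\mid0,\mathbf X_i),f_\Omega(\cdot\mid1,\mathbf X_i)\},\tag{2}
$$
where $f_\Omega$ is the conditional law of $\mathbf Z_i$ with the labels summed out. For binary responses, $\Lambda$ is continuously differentiable on pairs of strictly positive probability mass functions.

## 3 Distributional Properties of Common Atoms

Fix an assignment of the $n$ individuals to components. Let $P$ be the resulting law of the covariate labels $\mathbf m=(m_{ij})$, with weights integrated out. Let $Q$ be this law when there is only one component.

For $m\ge0$, let $T_{r,m}$ count the members of component $r$ whose label exceeds $m$, and set
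$$
T_m=\sum_rT_{r,m},\qquad S_m=T_m-\max_rT_{r,m},\qquad \mathbf T=(T_m)_{m\ge0}.
$$
The sequence $S_m$ is nonincreasing, and $S_0$ counts the individuals outside the largest component. All proofs are in Appendix A.

**Theorem 1.** *Let $\beta=(1+\alpha)^2$. There are $C=C(\alpha)$ and an integer $m_0=m_0(n,\alpha)\le C\log n$ such that the following hold for every $n\ge2$ and every assignment to components.*

*(a) For every path $\mathbf t$,*
$$P(\mathbf T=\mathbf t)\le e^{C\log^2n}\,Q(\mathbf T=\mathbf t).$$

*(b) For every path $\mathbf t$ and all integers $u,J\ge1$,*
$$
P(\mathbf T=\mathbf t,\ S_{m_0+J}\ge u)\le e^{C\log^2n}(n+1)^u\Big(\frac{2\beta}{u+1}\Big)^{J}Q(\mathbf T=\mathbf t).
$$

*(c) If $S_0\ge\varepsilon n$ and no label occurs more than $b$ times in $\mathbf m$, then*
$$
P(\mathbf m)\le(Cb)^{2n}\Big(1+\frac{\varepsilon n}{2\beta}\Big)^{-\varepsilon n/(4b)}Q(\mathbf m).
$$

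Part (a) says that several components never explain the pooled label frequencies much better than one does. Parts (b) and (c) say that they do far worse if more than one of them extends over many atoms.

**Corollary 1 (Degeneracy of the CAM).** *Fit the CAM to $n$ directly observed values from any number of populations. Suppose no value occurs more than $b$ times, where $b\log(2b)=o(\log n)$. For every $\varepsilon>0$, uniformly over such data, the posterior probability that one distributional group contains at least $(1-\varepsilon)n$ observations tends to one. For a fixed number of equally large populations, the posterior probability that they all have the same distribution tends to one.*

For example, let each value occur ten times in one of two equally large populations and never in the other. The permutation $p$-value for homogeneity is exponentially small in $n$. The CAM nevertheless becomes certain that the populations are identical.

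## 4 Posterior Inference under the CA-EDP

Assumptions 1 and 2 hold throughout this section.

### 4.1 The price of a second component

For a function $t(\mathbf z,a,\mathbf x)$ with $|t|\le1$, let $d_i(t)$ be its mean under the kernel of cluster $i$ in (1), minus its mean under $f_0(\cdot\mid A_i,\mathbf X_i)$. Thus $I^{-1}\sum_id_i(t)$ is the error of a fitted mean.

**Theorem 2.**

*(a) If $\Delta_n\ge\log^3n$ is a one-component misfit bound, then*
$$
\Pi\big(S_{\lfloor4\Delta_n/\log\Delta_n\rfloor}\ge\sqrt{\Delta_n}\ \big|\ \mathrm{data}\big)\to0 .
$$

*(b) Let $\Delta_n$ be an $R$-component misfit bound. Suppose that, w.h.p., $\Pi_{\rm DP}(\cdot\mid\mathbf X)$ gives probability at least $1/2$ to at most $K$ occupied atoms. Then, for any such $t$,*
$$
\Pi\bigg(\Big|\frac1I\sum_id_i(t)\Big|>C\sqrt{\frac{\Delta_n+(R-1)K\log n+\log^2n}{I}}\ \bigg|\ \mathrm{data}\bigg)\to0 .
$$

With $R=1$ and $K=n$, part (b) shows that a correct regular parametric model is protected against all exchangeable covariates, at rate $\log n/\sqrt I$. Part (a) gives the cost of this protection. Beyond the first $4\Delta_n/\log\Delta_n$ covariate atoms, almost everyone must follow the same regression.

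The two parts meet. Let $F_\delta$, for $0<\delta\le1/2$, be the law under which a cluster is of one of two equally likely types, and its binary outcomes are conditionally independent with success probability $(1\pm\sqrt\delta)/2$. The intracluster correlation is $\delta$.

Fit these outcomes with a Bernoulli$(\theta)$ kernel and uniform $G_\theta$. Put $e_{ij}=2\theta_{l_{ij}}-1$. The fitted counterpart of $\delta=\mathrm{Cov}(2Y_{i1}-1,2Y_{i2}-1)$ is
$$
\hat\delta=\frac1I\sum_ie_{i1}e_{i2}-\Big(\frac1I\sum_ie_{i1}\Big)\Big(\frac1I\sum_ie_{i2}\Big).
$$

**Corollary 2 (Sharp threshold).** *Let $N\ge2$, and let $\mathbf Y_i\sim F_\delta$ independently of treatments and covariates, where $n\delta^2\ge n^c$ for some $c>0$. Suppose a categorical covariate has $K$ levels, each with at most $2n/K$ individuals. Then, in posterior probability,*
$$
\frac{\hat\delta}{\delta}\to\begin{cases}1&\text{if } n\delta^2/(K\log n)\to\infty,\\[2pt]0&\text{if } n\delta^2/(K\log n)\to0.\end{cases}
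$$

For fixed $\delta$, the transition occurs when there are of order $\log n$ individuals per level.

### 4.2 Noise covariates and mediation effects

We now use the normal kernel with a normal and inverse-gamma base measure.

**Assumption 3 (Noise covariates).** Each $X_{ij}$ has $p$ coordinates, and all $np$ entries are independent copies of a variable $\xi$ with bounded density and finite variance. The kernel $g$ is a product of normal densities. Under $G_\phi$, the means and variances are independent, with fixed normal and inverse-gamma laws. The prior predictive density $g_1$ of one coordinate satisfies
$$
\mathbb E\log g_1(\xi)>-\tfrac12\log(2\pi e\operatorname{Var}\xi).\tag{3}
$$

Condition (3) says that $g_1$ fits a coordinate better than the best normal density does. Because the normal law uniquely maximizes entropy at a given variance, (3) holds whenever $\xi$ has density $g_1$ and finite variance. It therefore covers a perfectly calibrated base measure.

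**Assumption 4 (Binary responses).** Here $N\ge2$, and the response kernel is the product over $j$ of three logistic regressions:

- $D_{ij}$ on $(1,A_i)$;
- $M_{ij}$ on $(1,A_i,D_{ij},\bar D_{i(-j)})$;
- $Y_{ij}$ on $(1,A_i,D_{ij},\bar D_{i(-j)},M_{ij},\bar M_{i(-j)})$.

Bars denote means over the other cluster members. The measure $G_\theta$ has a continuous positive density on $[-B,B]^{12}$. The true law $f_0(\mathbf z\mid a)$ is fixed, strictly positive and free of the covariates, and its best one-component Kullback–Leibler approximation has an interior parameter $\theta^*$.

The *parametric posterior* uses a single $\theta\sim G_\theta$ for all individuals.

**Theorem 3.** *Under Assumption 3 there is $C_0$ such that the following hold whenever $p\ge C_0\log n$.*

*(a) For any response kernel with one-component misfit bound $O(n)$,*
$$\Pi(S_0>Cn/\log n\mid\mathrm{data})\to0.$$

*(b) Under Assumption 4, $\Pi(S_0>C\log^2n\mid\mathrm{data})\to0$. Moreover, a CA-EDP posterior draw $\tau$ of any estimand (2) can be coupled with a parametric posterior draw $\tau_{\rm par}$ so that*
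$$
\tau-\tau_{\rm par}=O_P(n^{-1}\log^2n).
$$

Part (a) includes Gaussian regression kernels. The error in part (b) is much smaller than $n^{-1/2}$, so the CA-EDP inherits both the bias and the interval width of the parametric model.

**Corollary 3.** *In the setting of Theorem 3(b), let $B$ be sufficiently large. There are true laws that are finite mixtures of the response kernels, and at which the prior fitted without covariates is consistent, with the following properties.*

*(i) For one such law, $\mathrm{NIE}=1/4$ but $\Pi(\mathrm{NIE}<0\mid\mathrm{data})\to1$.*

*(ii) For another, with outcome intracluster correlation $\delta$, the equal-tailed $95\%$ credible interval for the TE has limiting coverage*
$$2\Phi\big(z_{0.975}/\sqrt{1+(N-1)\delta}\big)-1.$$

For $N=30$ and $\delta=0.05$, this coverage is $79\%$.

### 4.3 Hyperpriors on the concentration parameter

The sampler of Ohnishi et al. (2025) gives $\alpha$ a gamma prior. The posterior can then make $\alpha$ large, which lowers the cost of passing over atoms. This does not restore consistency.

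**Theorem 4.** *Let $\alpha\sim H$, where $H([x,2x])\ge e^{-Cx}$ for all $x\ge1$. Let a categorical covariate have $K$ levels with $b\le K$ individuals each, allocated uniformly at random. For every $\varepsilon\in(0,1)$ there is $b_\varepsilon$ such that, if $b\ge b_\varepsilon$ and*
$$\Delta_n\le\frac{\varepsilon^2}{16}K\log\log b$$
*is a one-component misfit bound, then $\Pi(S_0\ge\varepsilon n\mid\mathrm{data})\to0$.*

*In particular, for the Bernoulli model of Corollary 2 with $N\ge4$, there are fixed $b$ and $\delta>0$ for which the posterior for the law of $\mathbf Y_i$ is inconsistent at $F_\delta$.*

The condition on $H$ covers every gamma, log-normal and half-Cauchy law.

### 4.4 A repair

Modify the prior so that, with probability $1/2$, all the sequences $w^\phi_{kl}$ equal a single $\mathrm{GEM}(\alpha)$ draw. A point mass at equal weights is also used by Lock and Dunson (2015). One might fear that complex covariates would overwhelm this branch of the prior. Theorem 1(a) rules that out.

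**Proposition 1.** *Under the modified prior with fixed $\alpha$, Theorem 2(b) holds for every $R\le\infty$, with no condition on $K$ and with the term $(R-1)K\log n$ deleted.*

*In the setting of Theorem 3(b), suppose further that $f_0$ lies in the support of the covariate-free prior and is not a one-component law. Then the posterior of every estimand (2) is asymptotically equal in total variation to its covariate-free posterior, and is consistent.*

## 5 Concluding Remarks

Independent stick-breaking weights on a common ordered sequence of atoms charge each group for the atoms it passes over. Nesting such a construction inside an outcome model turns covariate complexity into a penalty on outcome complexity. A fit with one dominant response component and many covariate atoms is therefore weak evidence that a parametric model is adequate.

Our results concern the untruncated prior. The collapse requires many covariate atoms, and we do not claim inconsistency for a fixed smooth covariate law in fixed dimension. The independent normal noise used in the simulations of Ohnishi et al. (2025) does not satisfy (3).

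Theorem 3 takes $\alpha$ fixed, while Theorem 4 treats hyperpriors for a balanced categorical covariate. We have not determined the behavior under a hyperprior in the setting of Assumption 3, or whether the scale $K\log\log b$ is sharp.

## References

Camerlenghi, F., Dunson, D. B., Lijoi, A., Prünster, I. and Rodríguez, A. (2019). Latent nested nonparametric priors. *Bayesian Analysis* 14.

Chandra, N. K., Canale, A. and Dunson, D. B. (2023). Escaping the curse of dimensionality in Bayesian model-based clustering. *Journal of Machine Learning Research* 24.

D'Angelo, L. and Denti, F. (2024). A finite-infinite shared atoms nested model for the Bayesian analysis of large grouped data. arXiv:2406.13310.

Denti, F., Camerlenghi, F., Guindani, M. and Mira, A. (2023). A common atoms model for the Bayesian nonparametric analysis of nested data. *Journal of the American Statistical Association* 118.

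Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28.

Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein–von Mises theorem under misspecification. *Electronic Journal of Statistics* 6.

Lock, E. F. and Dunson, D. B. (2015). Shared kernel Bayesian screening. *Biometrika* 102.

Ohnishi, Y., Daniels, M. J., Yang, L. and Li, F. (2025). Identification and estimation of causal mechanisms in cluster-randomized trials with post-treatment confounding using Bayesian nonparametrics. arXiv:2510.16673.

Ohnishi, Y., Daniels, M. J. and Li, F. (2026). Causal sensitivity analyses for indirect and spillover mediation effects in cluster-randomized trials. arXiv:2610.35884.

Pitman, J. and Yakubovich, Y. (2017). Extremes and gaps in sampling from a GEM random discrete distribution. *Electronic Journal of Probability* 22.

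Rodríguez, A., Dunson, D. B. and Gelfand, A. E. (2008). The nested Dirichlet process. *Journal of the American Statistical Association* 103.

Roy, J., Lum, K. J., Zeldow, B., Dworkin, J. D., Lo Re, V. and Daniels, M. J. (2018). Bayesian nonparametric generative models for causal inference with missing at random covariates. *Biometrics* 74.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4.

VanderWeele, T. J., Hong, G., Jones, S. M. and Brown, J. L. (2013). Mediation and spillover effects in group-randomized trials. *Journal of the American Statistical Association* 108.

Wade, S., Mongelluzzo, S. and Petrone, S. (2011). An enriched conjugate prior for Bayesian nonparametric inference. *Bayesian Analysis* 6.

Wade, S., Dunson, D. B., Petrone, S. and Trippa, L. (2014). Improving prediction from Dirichlet process mixtures via enrichment. *Journal of Machine Learning Research* 15.

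## A Technical proofs

### A.1 Proof of Theorem 1 and Corollary 1

**The count chain.** We use the standard Markov description of a GEM sample; see, for example, Pitman and Yakubovich (2017). Put $h_a(t)=\Gamma(a+t)/\{\Gamma(a)\,t!\}$.

Given a stick $v\sim\mathrm{Beta}(1,\alpha)$, each remaining member of a component passes it with probability $1-v$. The sequences $(T_{r,m})_m$ are thus independent Markov chains with transitions
$$
\Pr(t\to t')=\frac{h_\alpha(t')}{(1+t/\alpha)\,h_\alpha(t)},\qquad0\le t'\le t.\tag{A.1}
$$
A single chain follows a path $(t_m)$ ending at zero with probability $h_\alpha(t_0)^{-1}\prod_{m\ge0}(1+t_m/\alpha)^{-1}$.

For a state $s=(s_r)$, let $*$ index a largest coordinate, and write
$$
|s|=\sum_rs_r,\qquad S(s)=|s|-s_*,\qquad \psi(s)=\frac{1+|s|/\alpha}{\prod_r(1+s_r/\alpha)} .
$$
Since $s_*\ge s_r$, we have $(\alpha+|s|)/(\alpha+s_*)\le\prod_{r\ne*}\{1+s_r/(\alpha+s_r)\}$. For integers $t\ge0$,
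$$
\frac{1+t/\alpha}{1+t/(\alpha+t)}=1+\frac{t^2}{\alpha(\alpha+2t)}\ge1+\frac t\beta .
$$
Consequently
$$
\psi(s)\le\prod_{r\ne*}(1+s_r/\beta)^{-1}.\tag{A.2}
$$

**A Lyapunov function.** For integers $u\ge0$, define
$$V_u(s)=\binom{S(s)+u}{u}\prod_{r\ne*}h_\beta(s_r).$$
The function $h_\beta$ is increasing. Hence omitting any other coordinate in place of a largest one can only increase both factors.

A successor $s'\le s$ with prescribed total $t'$ is determined by its coordinates other than the index $*$ of $s$. Sum freely over those coordinates, and use (A.2) and (A.1) with $\beta$ in place of $\alpha$. This gives
$$
\psi(s)\sum_{s'\le s,\ |s'|=t'}V_u(s')\le V_0(s)\,\mathbb E\binom{\tilde S+u}{u},\tag{A.3}
$$
where $\tilde S=\sum_{r\ne*}\mathrm{Bin}(s_r,W_r)$ has independent summands and $W_r\sim\mathrm{Beta}(\beta,1)$. For $u=0$ the right side is $V_0(s)$.

Write $S=S(s)$. By Hölder's inequality, any given $j$ of the $S$ individuals all survive with probability $\prod_r\mathbb EW_r^{j_r}\le\mathbb EW^j\le\beta/(j+1)$. Two applications of Vandermonde's identity give
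$$
\mathbb E\binom{\tilde S+u}{u}
\le\sum_j\binom uj\binom Sj\frac\beta{j+1}
=\frac{\beta}{u+1}\binom{S+u+1}{u}
\le\beta\Big(\frac1{S+1}+\frac1{u+1}\Big)\binom{S+u}{u}.
$$
When $S\ge u$, the right side of (A.3) is therefore at most $2\beta V_u(s)/(u+1)$.

**Parts (a) and (b).** Condition on a state $s$ at time $m_0$ with total $t_{m_0}$ and $\nu$ nonzero coordinates. Sum $\prod_{m\ge m_0}\psi$ over the continuations with totals $t_m$ and with $S_{m_0+J}\ge u$.

Work backwards. Use (A.3) for $V_0$ down to time $m_0+J$, then use $V_0\le V_u$, and then use (A.3) for $V_u$ on the remaining $J$ steps. The sum is at most $\{2\beta/(u+1)\}^JV_u(s)$.

We have $\binom{S+u}u\le(n+1)^u$, and $h_\alpha,h_\beta$ lie between $n^{-C}$ and $n^C$ on $\{0,\dots,n\}$. The conditional probability in (b) is thus at most
$$
n^{C_1\nu}(n+1)^u\Big(\frac{2\beta}{u+1}\Big)^J\prod_{m\ge m_0}(1+t_m/\alpha)^{-1}.\tag{A.4}
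$$
For (a), the same bound holds with $u=J=0$. The last product is at most $h_\alpha(n)(1+n/\alpha)^{m_0}Q(\mathbf T=\mathbf t)$.

It remains to average $n^{C_1\nu}$, ignoring the constraints before time $m_0$. A component of size $n_r$ is nonempty at that time with probability at most $n_r\varrho^{m_0}$, where $\varrho=\alpha/(1+\alpha)$. By independence,
$$\mathbb En^{C_1\nu}\le\exp(n^{C_1+1}\varrho^{m_0})\le e$$
for $m_0=\lceil(C_1+1)\log n/\log(1/\varrho)\rceil$. This proves (a) and (b).

**Part (c).** Let $b_m$ be the frequency of label $m$. Let $s^{(m)}$ be the state at time $m$, with $\nu_m$ nonzero coordinates. Within a component, label vectors with the same frequencies are equally likely. Hence
$$
\frac{P(\mathbf m)}{Q(\mathbf m)}\le\frac{h_\alpha(n)}{\prod_rh_\alpha(n_r)}\cdot\frac{n!}{\prod_rn_r!}\cdot\prod_m\psi(s^{(m)}).
$$
The first factor is at most $C^n$.

Number the components $r=1,2,\dots$ in decreasing order of their largest label. An individual with label $m+1$ then belongs to a component $r\le\nu_m$. Since $\sum_r(2r^2)^{-1}\le1$, the second factor is at most
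$$\prod_r(2r^2)^{n_r}\le2^n\prod_{m:\,\nu_m\ge1}\nu_m^{2b_{m+1}}.$$

For $\nu_m\ge1$, (A.2) gives $\psi(s^{(m)})\le(1+1/\beta)^{-(\nu_m-1)/2}(1+S_m/\beta)^{-1/2}$. Also
$$\sup_{\nu\ge1}\nu^{2j}(1+1/\beta)^{-(\nu-1)/2}\le(Cb)^{2j}\qquad(j=0,1,\dots,b).$$
Finally, $S_m\ge S_0-bm\ge\varepsilon n/2$ for $0\le m\le\varepsilon n/(2b)$. Multiplying these bounds proves (c).

**Corollary 1.** Take the distributional groups as the components. Sum (c) over the label vectors with the observed ties. The Bayes factor of any grouping with $S_0\ge\varepsilon n$ against a single group is at most $e^{-n}$ for large $n$. A single group has prior probability at least $n^{-C}$, which proves the first claim. With a fixed number of equally large populations, every nontrivial grouping has $S_0\ge\varepsilon n$ for a fixed $\varepsilon>0$. ∎

### A.2 A representation of the posterior

Let $\vartheta$ collect $\pi$, $(w_k)$, $(\theta_l)$ and the labels $(k_i,l_{ij})$. After integrating out the covariate weights and atoms, the posterior is proportional to $L\,d\mu$, where
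$$
\mu(d\vartheta,\mathbf m)=\Pi(d\vartheta)\,\frac{P(\mathbf m\mid\vartheta)}{Q(\mathbf m)}\,\Pi_{\rm DP}(\mathbf m\mid\mathbf X).
$$
The ratio equals one when there is one component, so $\int L\,d\mu\ge L_1$.

Let $\mathcal G$ be a permutation-invariant event determined by the covariates. By Assumption 2, the ratio $\mathbb E[\mathbf 1_{\mathcal G}\Pi_{\rm DP}(\mathbf m\mid\mathbf X)]/Q(\mathbf m)$ depends on $\mathbf m$ only through $\mathbf T$. For any event $E$ concerning $(\vartheta,\mathbf m)$, it follows that
$$
\mathbb E[\mathbf 1_{\mathcal G}\,\mu(E)]=\sum_{\mathbf t}\frac{\Pi(E,\mathbf T=\mathbf t)}{Q(\mathbf T=\mathbf t)}\,\mathbb E[\mathbf 1_{\mathcal G}\Pi_{\rm DP}(\mathbf T=\mathbf t\mid\mathbf X)].\tag{A.5}
$$
In particular, Theorem 1(a) shows that the total mass of $\mu$ has expectation at most $e^{C\log^2n}$.

We use the numerator and denominator method of Schwartz (1965) and Ghosal et al. (2000). Suppose that $\mathcal G$ holds w.h.p. and that $\int L\,d\mu\ge e^{-\Gamma_n}$ w.h.p. Since $\mathbb E(L\mid\mathbf A,\mathbf X)\le1$, Markov's inequality gives
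$$
e^{\Gamma_n}\mathbb E[\mathbf 1_{\mathcal G}\mu(E)]\to0\quad\Longrightarrow\quad\Pi(E\mid\mathrm{data})\to0.\tag{A.6}
$$

**Lemma 1.** *Suppose $\int L\,d\mu\ge e^{-\Gamma_n}$ w.h.p., where $\Gamma_n\ge\log^2n$. Let $\mathcal F$ be a family of at most $e^{\Gamma_n}$ sets of clusters, determined by $\mathbf X$, and let $|t|\le1$. With posterior probability tending to one,*
$$\Big|\sum_{i\in\mathcal J}d_i(t)\Big|\le C\sqrt{|\mathcal J|\,\Gamma_n}\qquad\text{for all }\mathcal J\in\mathcal F.$$

*Proof.* Let $\mathcal H$ be the event that, for every $\mathcal J\in\mathcal F$, the sum $\sum_{i\in\mathcal J}t(\mathbf Z_i,A_i,\mathbf X_i)$ lies within $\frac C2\sqrt{|\mathcal J|\Gamma_n}$ of its conditional mean under $f_0$. For large $C$, Hoeffding's inequality shows that $\mathcal H$ holds w.h.p.

If $\vartheta$ violates the conclusion, Hoeffding's inequality under $\vartheta$ gives $\mathbb E(\mathbf 1_{\mathcal H}L\mid\mathbf A,\mathbf X)\le2e^{-C^2\Gamma_n/8}$. Integrate over $\mu$ and use the bound on its expected total mass. For large $C$, the posterior numerator on $\mathcal H$ has expectation $o(e^{-\Gamma_n})$. ∎

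### A.3 Proof of Theorem 2 and Corollary 2

**Part (a).** Apply Theorem 1(b) and (A.5) with $u=\lfloor\sqrt{\Delta_n}\rfloor$ and $J=\lceil3\Delta_n/\log\Delta_n\rceil$. Because $\Delta_n\ge\log^3n$,
$$\mathbb E\mu(S_{m_0+J}\ge u)\le\exp\{-(3/2-o(1))\Delta_n\}.$$
For large $n$ we have $m_0+J\le4\Delta_n/\log\Delta_n$. Now use (A.6).

**Part (b).** Let $\mathcal B$ be a partition into at most $K$ blocks, of sizes $b_1,b_2,\dots$, and fix an assignment to at most $R$ components. Give block $m$ the label $m$, and let $n_{rm}$ count its members in component $r$.

By (A.1), the corresponding joint count path has probability at least $n^{-CRK}$. The probability that the labels have tie partition $\mathcal B$ therefore satisfies
$$
P(\mathcal B)\ge n^{-CRK}\prod_r\frac{\prod_mn_{rm}!}{n_r!}\ge n^{-CRK}\frac{\prod_mb_m!}{n!}.
$$
Ewens' formula gives
$$Q(\mathcal B)=\frac{\prod_m\alpha\,(b_m-1)!}{n!\,h_\alpha(n)}\le n^{CK}\frac{\prod_mb_m!}{n!}.$$
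Hence $P(\mathcal B)/Q(\mathcal B)\ge n^{-C(R-1)K}$, the ratio being exactly one when $R=1$.

The covariate likelihood depends on the labels only through $\mathcal B$. Thus $\int L\,d\mu\ge\frac12n^{-C(R-1)K}L_R$ w.h.p., and Lemma 1 completes the proof.

**Corollary 2.** For the first limit, apply part (b) with $R=2$ and $\Delta_n=O(\log n)$ to the functions $2Y_{i1}-1$, $2Y_{i2}-1$ and their product. All three errors are $o(\delta)$.

For the second limit, the variable $\log\{2^NF_\delta(\mathbf Y_i)\}$ is uniformly $O(\delta)$ and has mean $O(\delta^2)$. Restricting $\theta$ to $|\theta-1/2|\le1/n$ and using Chebyshev's inequality shows that $\Delta_n=Cn\delta^2$ is a one-component misfit bound.

Put $J=\lfloor4\Delta_n/\log\Delta_n\rfloor$, so that $J=O(\Delta_n/\log n)=o(K)$. Let $\mathcal J$ be the set of clusters having a member with label at most $J$. Then $|\mathcal J|\le2Jn/K=o(I)$, and $\mathcal J$ is one of at most $(K+1)^J=e^{O(\Delta_n)}$ sets determined by $\mathbf X$.

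By Lemma 1, the sums over $\mathcal J$ of $e_{i1}$, $e_{i2}$ and $e_{i1}e_{i2}$ are all $o(I\delta)$. By part (a), all but $\sqrt{\Delta_n}=o(I\delta)$ of the other clusters have $e_{i1}=e_{i2}=e_0$ for a common value $e_0$. These clusters form a fraction $\eta\to1$ of the sample. Lemma 1 for the full sample gives $e_0=O(\delta)$. Therefore
$$\hat\delta=\eta(1-\eta)e_0^2+o(\delta)=o(\delta).\qquad∎$$

### A.4 Proof of Theorem 3

**Lemma 2.** *Under Assumption 3 there are $b_0$ and $C_0$ with the following property. Let $U$ count the individuals whose label occurs at least $b_0$ times. If $p\ge C_0\log n$, there is a permutation-invariant event $\mathcal G$, holding w.h.p., on which $\Pi_{\rm DP}(U=j\mid\mathbf X)\le n^{-j}$ for all $j\ge1$.*

*Proof.* For $b$ independent copies of $\xi$ with empirical variance $\hat\sigma_b^2$, put
$$\rho_b=\frac{(2\pi e\hat\sigma_b^2)^{-b/2}}{\prod_{v\le b}g_1(\xi_v)}.$$
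The numerator is the maximized normal likelihood.

Bounding $\hat\sigma^2_b$ below by squared differences of disjoint pairs, and using Jensen's inequality, gives $\sup_{b\ge2}\mathbb E\hat\sigma_b^{-1/2}\le C\,\mathbb E|\xi_1-\xi_2|^{-1/2}<\infty$. As $\mathbb E\hat\sigma_b^2$ is also bounded, $\log\hat\sigma_b^2$ is uniformly integrable. By (3), $\mathbb E\log\rho_b<0$ for all $b$ at least some $b_0$.

The inverse-gamma tail gives $g_1(x)\ge c(1+|x|)^{-C}$, so $\rho_b$ has a finite moment of some positive order. There are thus $\gamma,c>0$ such that $\mathbb E\rho_b^\gamma\le e^{-c}$ for $b_0\le b<2b_0$.

Let $\mathcal G$ be the event that, for every set of individuals with size in this range, the product of its $p$ coordinate ratios is at most $n^{-6b_0}$. Its complement has probability at most $n^{2b_0+6b_0\gamma}e^{-cp}$, which tends to zero if $C_0$ is large.

Any block of size $b\ge b_0$ can be divided into at least $b/(2b_0)$ such sets. On $\mathcal G$, its marginal likelihood is therefore at most $n^{-3b}$ times that of its members taken as singletons.

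Map each partition with $U=j$ to the partition obtained by breaking its large blocks into singletons. For a given image, there are at most $n^j/j!$ choices of the $j$ individuals. By Ewens' formula, the prior ratios of their possible partitions sum to at most $\prod_{v<j}(1+v/\alpha)\le C^jj!$. Hence $\Pi_{\rm DP}(U=j\mid\mathbf X)\le(Cn^{-2})^j\le n^{-j}$ for large $n$. ∎

**Part (a).** For every $m$ and $j\ge1$,
$$
S_0\le S_m+b_0m+U,\qquad\mathbb E[\mathbf 1_{\mathcal G}\mu(U\ge j)]\le2e^{C\log^2n}n^{-j}.\tag{A.7}
$$
The second bound follows from (A.5), Theorem 1(a) and Lemma 2. With $\Delta_n=Cn$, (A.6) gives $U=O(n/\log n)$ in posterior probability. Theorem 2(a) controls the other two terms.

**Part (b): the labels.** Each individual's likelihood factor lies in $[\kappa,1]$ for some $\kappa>0$. Replacing the factors of the $S_0$ exceptional individuals by their values at the dominant atom gives
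$$\int L\,\prod_l dG_\theta(\theta_l)\le\kappa^{-S_0}L_{\rm par},$$
where $L_{\rm par}\le n^CL_1$ is the integrated parametric likelihood ratio. For any event $E$ concerning the labels, it follows that
$$
\Pi(E\mid\mathrm{data})\le n^C\int_E\kappa^{-S_0}\,d\mu.\tag{A.8}
$$

Suppose $S_0=s\ge\log^2n$, and take $m=\lfloor s/(3b_0)\rfloor$. By (A.7), either $U\ge s/3$ or $S_m\ge s/3$. For large $n$, $m-m_0\ge s/(4b_0)$.

Choose a constant $u$ with $2\beta/(u+1)\le(\kappa/e)^{4b_0}$. Theorem 1(b), (A.5) and (A.7) give
$$
\kappa^{-s}\,\mathbb E[\mathbf 1_{\mathcal G}\mu(S_0=s)]\le e^{C\log^2n}\{2\kappa^{-s}n^{-s/3}+(n+1)^ue^{-s}\}\le e^{C'\log^2n-s}.\tag{A.9}
$$
Summing in (A.8) proves that $S_0\le s_n:=C''\log^2n$ with posterior probability tending to one.

The prior probability that some $k_i$ or $l_{ij}$ exceeds $x$ is at most $Cne^{-cx}$. By (A.5), Theorem 1(a) and (A.8) on $\{S_0\le s_n\}$, these labels are also $O(\log^2n)$ with posterior probability tending to one.

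**Part (b): the estimands.** Condition on such labels, and let $(k,l)$ be the dominant component. The sticks $v_{k'}$ of $\pi$ have their conjugate beta laws. Since $1-\pi_k\le\sum_{k'<k}v_{k'}+1-v_k$,
$$\mathbb E(1-\pi_k\mid\text{labels, data})\le\frac{k+\alpha^*+s_n}{I-s_n}.$$
The same argument applies to the weight $w_{kl}$ of $\theta_l$ in group $k$. Thus $\eta=1-\pi_kw_{kl}^N=O_P(n^{-1}\log^2n)$.

Let $f_\theta$ be the one-component response law and $\tau_1(\theta)$ its estimand. Given $\mathbf X_i=\mathbf x$, the law $f_\Omega$ is a mixture with weight $1-\eta(\mathbf x)$ on $f_{\theta_l}$, where $\mathbb E_\Omega\eta(\mathbf X_i)=\eta$. All mixtures have probabilities at least $\kappa^N$, and $\Lambda$ is Lipschitz on that set. Hence $\tau(\Omega)=\tau_1(\theta_l)+O(\eta)$.

The regressors are linearly independent under the strictly positive law $f_0$. Therefore, w.h.p., the negative Hessian of the parametric log likelihood has eigenvalues between $cn$ and $Cn$ throughout the cube, and the maximizer $\hat\theta$ is close to $\theta^*$. The parametric posterior density is then at most $Cn^6e^{-cn\|\theta-\hat\theta\|^2}$.

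The conditional posterior of $\theta_l$ is obtained from the parametric posterior by removing at most $s_n$ likelihood factors. Up to a constant, this multiplies the density by a function lying between $e^{-Cs_n\|\theta-\hat\theta\|}$ and $e^{Cs_n\|\theta-\hat\theta\|}$. Since $s_n=o(\sqrt n)$, the two laws have total variation distance $o(1)$, uniformly over the labels. A maximal coupling completes the proof. ∎

### A.5 Proof of Corollary 3

**(i)** Let individuals be independent given $A_i$, let $D_{ij}$ be an independent fair coin, and set
$$
\begin{gathered}
\Pr(M=1\mid A=a)=\tfrac14+\tfrac a2,\\
\Pr(Y=1\mid A=1,M=m)=\tfrac14+\tfrac m2,\qquad
\Pr(Y=1\mid A=0,M=m)=\tfrac78-\tfrac{3m}4 .
\end{gathered}
$$
Then $\mathrm{NIE}=\frac12\cdot\frac12=\frac14$. The parametric models for $D$ and $M$ are correct.

Consider the logistic regression of $Y$ on $(1,A,M)$. Its expected profile log likelihood is concave in the coefficient of $M$, with derivative at zero equal to
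$$\mathbb E\operatorname{Cov}(M,Y\mid A)=\tfrac12\cdot\tfrac3{16}\big(\tfrac12-\tfrac34\big)<0.$$
The optimal coefficient is therefore negative.

The residual has mean zero given $A$, and the remaining regressors are independent of it given $A$. Their optimal coefficients are thus zero. The NIE at $\theta^*$ is negative, and Theorem 3(b) gives the claim.

The pair of laws of $(D,M,Y)$ in the two arms is interior to a product of two simplices. Every vertex of that polytope is a limit, as $B\to\infty$, of kernels that use only intercepts and treatment coefficients. For large $B$ the true law is therefore a finite mixture of kernels.

**(ii)** Let all $D_{ij}$ and $M_{ij}$ be independent fair coins, and let $\mathbf Y_i\sim F_\delta$ independently of them and of $A_i$. This is a two-component law with $\mathrm{TE}=0$ and $\theta^*=0$.

Near zero, the parametric TE is one quarter of the treatment coefficient for $Y$, up to $O(\|\theta\|^2)$. The parametric posterior is asymptotically normal in total variation, centered at $\hat\theta$, with covariance the inverse of the negative Hessian. This follows from Taylor's theorem and the density bound in Section A.4; see also Kleijn and van der Vaart (2012).

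The posterior of the TE is thus asymptotically normal with variance $1/n$ and center
$$\frac4n\sum_{i,j}\big(A_i-\tfrac12\big)\big(Y_{ij}-\tfrac12\big)+o_P(n^{-1/2}).$$
This center is asymptotically normal with mean zero and variance $\{1+(N-1)\delta\}/n$. Theorem 3(b) gives the stated coverage.

In both examples the sample space is finite, and the covariate-free prior charges every Kullback–Leibler neighborhood of the truth. Its posterior is therefore consistent (Schwartz, 1965). ∎

### A.6 Proof of Theorem 4

For given component sizes, let $p_\alpha$ be the probability that the labels form $K$ blocks of size $b$. Constants in this section do not depend on $\alpha$, $b$ or $K$.

**Lemma 3.** *If $b$ is sufficiently large, $K\ge b$ and $S_0\ge\varepsilon n$, then*
$$\sup_{\alpha>0}p_\alpha\le\Big\{\frac{C}{b(\log b)^{1+\varepsilon^2/8}}\Big\}^K.$$

*Proof.* A bound of the form $(C/b^2)^K$ is always sufficient.

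*Step 1: extreme values of $\alpha$.* Let $\alpha\le1$. One chain follows a path $(t_m)$ with probability $h_{\alpha+1}(t_0)^{-1}\prod_{m\ge1}(1+t_m/\alpha)^{-1}$. This is at most $1+t_0$ times its probability when $\alpha=1$. Thus (A.4) for $\alpha=1$ remains valid with a larger $C_1$, and also $\varrho\le1/2$. The proof of Theorem 1(a) and Ewens' formula give
$$p_\alpha\le e^{C\log^2n}/(K!\,b^K)\le(C/b^2)^K.$$

Let $\alpha>n$. Given the first $j$ labels, the next individual, in component $r$, takes an occupied label $m$ with probability at most $(1+n_{rm})/\alpha$, where $n_{rm}$ is the current count. These probabilities sum to at most $2j/\alpha\le1/2$ when $j\le n/4$. A binomial tail bound gives $p_\alpha\le e^{-cn}\le(C/b^2)^K$.

*Step 2: removing empty labels.* From now on $1\le\alpha\le n$ and $a=\alpha/K$. A state with total $jb$ stays unchanged for one step with probability at most $(1+jb/\alpha)^{-1}$. Summing over holding times gives
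$$p_\alpha\le p^\circ\prod_{j\le K}(1+K/j)\le4^Kp^\circ,$$
where $p^\circ$ is the probability that the total falls by exactly $b$ at each of the first $K$ steps.

*Step 3: extinction.* Let $W$ be a product of $j$ independent $\mathrm{Beta}(\alpha,1)$ variables, and put $x_j(t)=-\log\mathbb Ee^{-tW}$. This function is increasing and concave, with $x_j(0)=0$. From $e^{-y}\le\{\alpha/(2ey)\}^{\alpha/2}$ and $\mathbb EW^{-\alpha/2}=2^j$ we obtain
$$
x_j(t)\ge\frac\alpha2\log\frac{2et}\alpha-j\log2.\tag{A.10}
$$
A state $s$ reaches zero within $j$ steps with probability at most $\exp\{-\sum_rx_j(s_r)\}\le e^{-x_j(|s|)}$.

The function $a\log(2eb/a)$ increases on $(0,b]$. Hence $p_\alpha\le(C/b^3)^K$ for $6\le a\le b$. We may assume $a<6$.

*Step 4: one transition.* Consider a state with total $T=jb$. Put
$$d=j/\alpha,\qquad\lambda=T/s_*,\qquad\lambda'=\min(\lambda,b).$$
Write the probability of a fall of exactly $b$ as $(\alpha/T)F$.

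Since $h_\alpha$ is nondecreasing, each transition of the largest coordinate has probability at most $\alpha/(\alpha+s_*)$. Therefore
$$F\le\min(\lambda,db)\,\Pr(\text{the other coordinates lose at most }b\text{ in total}).$$

For $v\sim\mathrm{Beta}(1,\alpha)$ we have $\mathbb Ee^{-xv}\le\{1+x/(2\alpha)\}^{-1}$. This follows from Jensen's inequality, because $v$ times an independent $\mathrm{Gamma}(\alpha+1)$ variable is standard exponential.

Apply Markov's inequality to $(1-y)^{\text{loss}}$ with $y=\lambda'/(2b)$. Then use concavity of the logarithm and $s_r\le T/\lambda'$. The last probability is at most
$$
e^{\lambda'}\prod_{r\ne*}\Big(1+\frac{ys_r}{2\alpha}\Big)^{-1}\le e^{\lambda'}(1+d/4)^{-(\lambda'-1)}.
$$

Let $d_0=4e^4$ and suppose $d\ge d_0$. Since $\lambda'e^{\lambda'}\le e\,(d/4)^{(\lambda'-1)/2}$, we obtain $F\le e(d/4)^{-(\lambda-1)/2}$ when $\lambda\le b$, and $F\le4e(d/4)^{-(b-3)/2}$ when $\lambda>b$. In either case,
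$$
F\le4e\,(d/4)^{-S(s)/(2T)}\qquad(d\ge d_0).\tag{A.11}
$$

The first $\lceil\varepsilon K/2\rceil$ steps have $S(s)/T\ge\varepsilon/2$ and $d\ge1/(2a)$. If $a\le1/(2d_0)$, each of them has $F\le4e(8a)^{\varepsilon/4}$. The bounds on $F$ for the steps with $j\ge d_0\alpha$ thus multiply to at most $(Ca^{\varepsilon^2/8})^K$. For $a>1/(2d_0)$, the same conclusion follows from $F\le4e$. Also $\prod_{j\le K}\alpha/(jb)\le(ea/b)^K$.

*Step 5: the remaining transitions.* If $a\log b\le16$, at most $16d_0K/\log b$ steps have $j<d_0\alpha$. Each has $F\le d_0b$, so together they contribute at most $C^K$.

Suppose instead that $a\log b>16$. Put $\bar t=\alpha\sqrt b$ and $K'=\lceil K/\log b\rceil$, so that $K'\le\alpha$ and $K'<K/2$. By (A.10), $x_K(\bar t)\ge(\alpha/8)\log b$.

Either $p^\circ\le b^{-2K}$, which suffices, or $\sum_rx_K(n_r)\le2K\log b$. In the latter case, concavity gives $\sum_r\min(1,s_r/\bar t)\le16/a$ initially, and hence at all later times. It follows that $T\le(16/a)\max(s_*,\bar t)$.

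For $j>K'$ and large $b$ we have $T>16\bar t/a$, so $F\le\lambda\le16/a$. The steps with $K'<j<d_0\alpha$ thus contribute at most $(16/a)^{d_0aK}\le C^K$.

By (A.10), the last $K'$ steps together have probability at most
$$2^K(6b^{-1}\log b)^{\alpha/2}\le2^Kb^{-aK/3}.$$
We use this in place of their one-step bounds. Omitting their factors $\alpha/(jb)$ from the product costs at most $b^{K'}\le e^{2K}$.

In both cases,
$$
p_\alpha\le(C/b^2)^K+\big(Cb^{-1}a^{1+\varepsilon^2/8}e^{-(a\log b)/3}\big)^K .
$$
Maximizing over $a$ proves the lemma. ∎

**Completion of the proof.** With one component, the same event has probability $q_\alpha=\alpha^K/\{K!\,b^Kh_\alpha(n)\}$. For $K/\log b\le\alpha\le2K/\log b$, we have $h_\alpha(n)\le\{e(1+n/\alpha)\}^{\alpha+1}\le C^K$. Hence
$$\int q_\alpha\,dH\ge(Cb\log b)^{-K}.$$

Section A.2 applies with $P$ and $Q$ integrated over $H$. By (A.5) and Lemma 3,
$$\mathbb E\mu(S_0\ge\varepsilon n)\le\{C(\log b)^{-\varepsilon^2/8}\}^K.$$
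The first claim follows from (A.6) once $b$ is large.

For the second claim, take $\varepsilon=1/4$ and fix $b\ge b_\varepsilon$. The misfit bound $Cn\delta^2$ of Section A.3 satisfies the hypothesis for a sufficiently small fixed $\delta$. With posterior probability tending to one, some top-level group then contains $I_1\ge3I/4$ clusters.

The integrated likelihood depends on $(k_i)$ only through its partition. Given that partition, the weight of this group is $\mathrm{Beta}(I_1,I-I_1+\alpha^*)$. Thus $\max_k\pi_k\ge2/3$ with posterior probability tending to one.

Under $\Omega$, the outcomes in group $k$ are independent Bernoulli variables with some mean $(1+e_k)/2$. Since $N\ge4$, convergence of the mixture law to $F_\delta$ forces
$$\sum_k\pi_ke_k\to0,\qquad\sum_k\pi_k(e_k^2-\delta)^2\to0.$$
The mixing measure must then converge weakly to equal masses at $\pm\sqrt\delta$, which is impossible when $\max_k\pi_k\ge2/3$. A fixed neighborhood of $F_\delta$ therefore has posterior probability tending to zero. ∎

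### A.7 Proof of Proposition 1

Under the modified prior, $\mu$ is replaced by $\frac12\mu+\frac12\,\Pi(d\vartheta)\,\Pi_{\rm DP}(\mathbf m\mid\mathbf X)$. Its expected total mass is still at most $e^{C\log^2n}$, and the normalizing constant is now at least $L_R/2$. The proof of Lemma 1 gives the first claim.

For the second claim, (A.9) and the bound on the total mass of $\mu$ show that, w.h.p., the original branch has normalizing constant at most $e^{C\log^2n}L_{\rm par}$. The one-component family is compact and does not contain $f_0$, so the uniform law of large numbers gives $L_{\rm par}\le e^{-cn}$ w.h.p.

Because $f_0$ is strictly positive and lies in the prior's support, Jensen's inequality gives $L_\infty\ge e^{-cn/2}$ w.h.p. The new branch therefore has posterior probability tending to one. On that branch the likelihood factorizes and $f_\Omega$ does not depend on the covariates. The posterior of each estimand is then exactly the covariate-free posterior, which is consistent (Schwartz, 1965). ∎
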